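# Linear Constraints That Limit Every Posterior to the Cube-Root Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed number of categories, a Dirichlet posterior conditioned on linear constraints is root-$n$-consistent. With no constraints, the Polya posterior has this rate for every bounded population mean, however many categories there are. We show that no choice of prior combines these two properties. Our constraints are linear equalities describing a survey in which each respondent reports one of $r$ labels, accompanied with probability $1/2$ by a random decoy. A simple estimator satisfies the constraints and is uniformly root-$n$-consistent. But for large $n$ and even $r\ge n^3$, every prior has a population and a bounded characteristic whose mean the posterior misses by order $n^{-1/3}$, with probability bounded away from zero. When $r$ is also at most polynomial in $n$, a mixture of constrained Dirichlet priors attains the rate $n^{-1/3}$ uniformly. With countably many categories, the lower bound holds along a subsequence for one fixed population and characteristic.

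**Keywords:** Dirichlet distribution, linear constraints, Polya posterior, stepwise Bayes, coarsened data, lower bound

## 1 Introduction

One attraction of Bayesian survey sampling is that a single posterior, incorporating what is known about the population, serves for all quantities of interest. Lazar, Meeden, and Nelson (2008) expressed such knowledge as linear constraints on the Polya posterior. Geyer and Meeden (2013, Corollary 4.8) proved that constrained Dirichlet posteriors are root-$n$-consistent when there is a fixed finite set of categories, each of positive probability. The unconstrained Polya posterior needs no restriction on the categories, so one may hope that a better proof, or a better prior, would remove it. We show that it cannot be removed, and we find the best rate available in the example that shows this.

Some constraints defeat every estimator that obeys them. This happens, for instance, when there are far more equal strata of known size than observations, and it says nothing particular about Bayesian inference. In our example an estimator that obeys the constraints has the root-$n$ rate. The obstacle is Bayes' rule itself. The lower bound covers proper, improper, and stepwise priors, which may depend on the constraints and the sample size. The prior may not depend on the characteristic whose mean is wanted.

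The closest earlier results are of three kinds.

* Robins and Ritov (1997) showed that procedures ignoring a known sampling design can fail. Their argument does not apply to priors that use the design.
* Ritov, Bickel, Gamst, and Kleijn (2014, Section 4) showed that Bayes estimators in a white noise model miss the root-$n$ rate for some linear functional. The bias there comes from confining the estimate to a small parameter set, and Bickel and Ritov (2003) had found a corresponding limitation for plug-in estimators generally. Section 6 of Ritov et al. defeats any given prior, but by a stopping rule chosen after the prior.
* Dirichlet priors can be inconsistent for censored data. Ghosh, Hjort, Messan, and Ramamoorthi (2006) discuss an example due to Pruitt and restore consistency by using only part of the likelihood. Zhou (2004) showed that the nonparametric maximum likelihood estimator for interval-censored data need not be a limit of Bayes estimators.

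We know of no earlier result that determines the best rate over all priors and finds it polynomially slower than that of an estimator taking values in the model.

## 2 The Constraint Set

Each unit has a label in $\{1,\dots,r\}$, and $\theta_a$ is the proportion of the population with label $a$. We sample $n$ units independently. With known probability $\rho\in(0,1)$, a unit with label $a$ gives the *exact* response $\{a\}$. Otherwise it gives the unordered pair $\{a,b\}$, where the *decoy* $b$ is uniform on the other labels. This is coarsening at random (Heitjan and Rubin 1991), and similar set-valued responses are used for privacy (Wang and Ding 2021).

The responses $z_1,\dots,z_n$ are multinomial data with category probabilities

$$
\lambda_{\{a\}}=\rho\theta_a,\qquad \lambda_{\{a,b\}}=\frac{(1-\rho)(\theta_a+\theta_b)}{r-1}. \tag{1}
$$

The map $\theta\mapsto\lambda$ is a linear bijection from the simplex onto the set $C$ of probability vectors satisfying

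$$
\rho(r-1)\lambda_{\{a,b\}}=(1-\rho)\big(\lambda_{\{a\}}+\lambda_{\{b\}}\big),\qquad a\ne b .
$$

Thus $C$ is a constraint set of the kind studied by Geyer and Meeden, and priors on $C$ are priors on $\theta$.

We also need a version in which countably many labels are partitioned into finite *classes*. Decoys are drawn from the class of the true label, and $r$ in (1) is the size of that class. Unless classes are mentioned, there is only one.

For a vector $x$ indexed by labels, write $x(f)=\sum_a x_af(a)$ and $x(A)=\sum_{a\in A}x_a$. A *characteristic* is a function $f$ from labels to $[-1,1]$. Its population mean $\theta(f)$ is a linear function of $\lambda$.

One can estimate $\theta$ by discarding the pairs and applying the Polya posterior, in its Dirichlet form (Rubin 1981; Ghosh and Meeden 1997), to the exact responses. Through (1), this gives an estimator with values in $C$.

**Proposition 2.1.** *Let $X$ be Dirichlet with parameters equal to the counts of the exact responses, or any fixed probability vector if there are none. For any system of classes, every $\theta$, and every characteristic $f$,*

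$$
E|X(f)-\theta(f)|\le 2(n\rho)^{-1/2}.
$$

*Proof.* Given $M\ge1$ exact responses, the mean squared error is

$$
\operatorname{var}_\theta(f)\left(\frac1M+\frac{M-1}{M(M+1)}\right)=\frac{2\operatorname{var}_\theta(f)}{M+1}.
$$

So it is at most $4/(M+1)$ for all $M\ge0$. Since $M$ is binomial, $E(M+1)^{-1}\le 1/(n\rho)$. □

## 3 Posteriors on the Constraint Set

A *prior* is either a $\sigma$-finite measure on the vectors $\theta$ or a stepwise prior. The latter is a finite list of probability measures, of which one uses the first that gives the sample positive probability.

A *Bayes estimate* $X$ is either a draw from the posterior or the posterior mean. It is undefined when the posterior does not exist, and an undefined estimate belongs to no set. We say that $X$ *misses $\theta(f)$ by $\gamma$* if it is undefined or $|X(f)-\theta(f)|>\gamma$. Probabilities include the randomness of the draw.

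The lower bound uses only the following property of Bayes estimates.

**Lemma 3.1.** *Fix all responses but one, and let $X_z$ be the Bayes estimate when the remaining response is $z$. For distinct labels $a,b$ in one class and any convex Borel set $Q$,*

$$
\Pr(X_{\{a,b\}}\in Q)\ge \Pr(X_{\{a\}}\in Q)\Pr(X_{\{b\}}\in Q).
$$

*Proof.* We may assume both posteriors on the right exist. By (1), the likelihood for $\{a,b\}$ is a constant times the sum of the likelihoods for $\{a\}$ and $\{b\}$. Hence its posterior is a mixture of their posteriors. For a stepwise prior, the pair uses the earlier of their two steps, and a posterior from a later step gets mixture weight zero.

For draws, the left-hand side is therefore at least the smaller factor on the right. For means, the assertion follows from convexity of $Q$. □

## 4 Rates for Constrained Posteriors

Define

$$
\Delta(n,\rho)=\min\left\{1,\ \max\left[\frac1{\sqrt{n\rho}},\ \left(\frac{1-\rho}{n\rho^2}\right)^{1/3}\right]\right\}.
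$$

Here is an informal account of the exponent when $\rho=1/2$. Suppose a posterior spreads its mass over a fraction $\phi$ of the exact responses. Its sampling error is of order $(n\phi)^{-1/2}$. By Lemma 3.1 it must give similar weight to a fraction $\phi^2$ of the pairs, which puts mass of order $\phi$ on decoys. The two errors balance at $\phi=n^{-1/3}$.

### 4.1 Random Populations

Fix a class $B$ of even size $r$ and a number $\omega\in(0,1]$ such that

$$
\nu=n\omega\ge200,\qquad r\ge\nu^3. \tag{2}
$$

Fix $\theta$ outside $B$, with total mass $1-\omega$. On $B$ we use paired perturbations, as in Paninski (2008). Divide $B$ into couples, called *twins*. Give twins opposite signs $s_a=\pm1$, uniformly and independently across couples, and put

$$
\theta_a=\frac{\omega}{r}\Big(1+\frac{s_a}2\Big),\qquad a\in B. \tag{3}
$$

Let $\zeta_a$, $a\in B$, be further independent uniform signs. We use the three characteristics $f_1=1$, $f_2=s$, and $f_3=\zeta$ on $B$, each set to zero elsewhere. Note that $\theta(f_2)=\omega/2$.

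Let $P$ be the set of labels of $B$ given as exact responses. Call the sample *separated* if no label of $B$ is mentioned twice and no two twins are both mentioned.

**Lemma 4.1.** *The sample is separated with probability at least $1-8/\nu$. Given a separated sample, for any nonnegative vector $x$ on $B$, the variable $x(s)$ has mean at most $x(B)/2-x(B\setminus P)/4$ and variance at most $4\|x\|_2^2$.*

*Proof.* Given $\theta$, a response lies in $B$ with probability $\omega$ and contains a specified label of $B$ with probability at most $3\omega/r$. So two specified responses mention equal or twin labels with probability at most $12\omega^2/r$. One response consists of two twins with probability at most $2\omega/r$. The union bound gives $6\nu^2/r+2\nu/r\le8/\nu$.

The likelihood for $s$ has a factor $1+s_a/2$ for each exact response in $B$ and a factor $1+(s_a+s_b)/4$ for each pair in $B$. For a separated sample these factors involve disjoint sets of couples. Thus $s_a$ has conditional mean $1/2$ on $P$, mean $1/4$ on labels in pairs, and nonpositive mean elsewhere. The signs fall into independent groups of at most four, which gives the variance bound. □

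This already disposes of symmetric priors, including the Dirichlet$(1,\dots,1)$ prior conditioned on $C$.

**Proposition 4.2.** *Let $n\ge200$ and let $r\ge n^3$ be even. Suppose a proper prior is invariant under permutations of the labels and its posterior always exists. For some $\theta$ and some characteristic, the posterior mean has absolute bias at least $(1-\rho)/4-8/n$.*

*Proof.* Take $\omega=1$. For a separated sample, expanding the likelihood exhibits the posterior as a mixture of posteriors for samples of $n$ distinct exact responses, each including $P$. In each of these, the $n$ labels have equal posterior means, which are therefore at most $1/n$. So the posterior mean $X$ has $X(P)\le|P|/n$. Lemma 4.1 gives $EX(s)\le(1+\rho)/4+8/n$, whereas $\theta(s)=1/2$. Some value of $s$ has at least the average bias. □

### 4.2 The Lower Bound

Put

$$
\delta=\Delta(\nu,\rho)/125,\qquad \tau=9\delta^2,
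$$

and let $x$ be the restriction of $X/\omega$ to $B$. We first show that an accurate estimate must spread its mass in $B$ over the exact responses. In the next two results, probabilities include the randomness of $s$ and $\zeta$.

**Lemma 4.3.** *Assume (2). Suppose that, for each $j=1,2,3$, the estimate $X$ misses $\theta(f_j)$ by $\omega\delta$ with probability at most $1/25$. Then with probability at least $1/2$ the sample is separated, $X$ is defined, and*

$$
x(B\setminus P)\le30\delta,\qquad \sum_{a\in P}\min(x_a,\tau)\ge\frac12. \tag{4}
$$

*Proof.* By Lemma 4.1 and the hypothesis for $f_1$, outside an event of probability $2/25$ the sample is separated, $X$ is defined, and $|x(B)-1|\le\delta$.

For any nonzero vector $v$ on $B$, the Paley–Zygmund inequality gives $\Pr(|v(\zeta)|>\|v\|_2/2)\ge3/16$. Since $\zeta$ is independent of $(X,\theta)$, the hypothesis for $f_3$ implies

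$$
\Pr(\|x-\theta/\omega\|_2>2\delta)\le16/75,
$$

with norms taken over $B$. Also $\|\theta/\omega\|_2^2=5/(4r)\le\delta^2$, because $r\ge40000\nu$ and $\delta^2\ge1/(15625\nu)$. Outside this further event, $\|x\|_2\le3\delta$.

Suppose all these conclusions hold but $x(B\setminus P)>30\delta$. The estimate and $s$ are conditionally independent given the sample. By Lemma 4.1, given the sample and $X$, the variable $x(s)$ has mean less than $1/2-7\delta$ and standard deviation at most $6\delta$. By Cantelli's inequality, $x(s)<1/2-\delta$ with conditional probability at least $1/2$. The hypothesis for $f_2$ therefore limits this case to probability $2/25$.

The excluded events have total probability at most $28/75<1/2$. Off them, $x(P)\ge1-31\delta\ge3/4$. Summing $\min(x_a,\tau)\ge x_a-x_a^2/(4\tau)$ over $P$ gives (4). □

**Theorem 4.4.** *Assume (2), and let $\theta$ be given by (3). For every prior and either Bayes estimate, there is a $j\in\{1,2,3\}$ such that $X$ misses $\theta(f_j)$ by $\omega\Delta(\nu,\rho)/125$ with probability greater than $1/25$.*

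*Proof.* Suppose not, so that Lemma 4.3 applies. Let $D_i$ be the sample without response $i$, and let $P_i$ be the set of labels of $B$ given exactly in $D_i$. Let $F_i$ be the set of labels $a\in B$ such that neither $a$ nor its twin is mentioned in $D_i$. For a possible response $z\subset B$ and $0<u<\tau$, define

$$
Q_{i,u}(z)=\big\{x:\ x(z)>u,\ \ x\big(B\setminus(P_i\cup z)\big)\le30\delta\big\}.
$$

This set is convex and increases with $z$. Put

$$
U_i=1\{z_i\subset F_i\}\int_0^\tau1\{x\in Q_{i,u}(z_i)\}\,du .
$$

Each $U_i$ is either zero or $\min(x(z_i),\tau)$. Lemma 4.3 gives

$$
E\sum_{i:\,|z_i|=1}U_i\ge\frac14. \tag{5}
$$

On the other hand, we always have

$$
\sum_{i:\,|z_i|=2}U_i\le\tau+30\delta\le31\delta. \tag{6}
$$

Indeed, the pairs contributing to this sum are disjoint from each other and from $P$. If pair $i$ contributes, it contributes at most $\tau$, and the others together contribute at most $x(B\setminus(P\cup z_i))\le30\delta$.

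We now compare the two sums. Given $D_i$, let $h_{i,u}(z)$ be the probability that $x\in Q_{i,u}(z)$ when response $i$ is set to $z$, provided $z\subset F_i$. Let it be zero otherwise. Lemma 3.1, applied to $Q_{i,u}(\{a,b\})$, gives

$$
h_{i,u}(\{a,b\})\ge h_{i,u}(\{a\})\,h_{i,u}(\{b\}). \tag{7}
$$

Write

$$
\bar h_{i,u}=\frac1r\sum_{a\in B}h_{i,u}(\{a\}),\qquad m=\frac1{n\tau}\sum_{i=1}^n\int_0^\tau E\bar h_{i,u}\,du .
$$

For $a\in F_i$, the sign $s_a$ is still uniform given $D_i$. Hence, for distinct $a,b\in F_i$,

$$
\Pr(z_i=\{a\}\mid D_i)=\frac{\rho\omega}r,\qquad
\Pr(z_i=\{a,b\}\mid D_i)=\frac{2(1-\rho)\omega}{r(r-1)} .
$$

Thus (5) says that

$$
m\ge\frac1{4\nu\rho\tau}. \tag{8}
$$

Since $m\le1$, this implies $\delta\ge(\nu\rho)^{-1/2}/6$. It also implies $m\ge2/r$.

By (7), the sum of $h_{i,u}(\{a,b\})$ over ordered distinct $a,b$ is at least $r^2\bar h_{i,u}^2-r\bar h_{i,u}$. Taking expectations in (6), then using Jensen's inequality and (8), we get

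$$
31\delta\ \ge\ \nu(1-\rho)\tau\Big(m^2-\frac mr\Big)\ \ge\ \frac{\nu(1-\rho)\tau m^2}2\ \ge\ \frac{1-\rho}{32\nu\rho^2\tau}.
$$

So $8928\,\delta^3\ge(1-\rho)/(\nu\rho^2)$. Since $8928<21^3$, the two bounds on $\delta$ give $\delta\ge\Delta(\nu,\rho)/21$, contrary to its definition. □

Taking $\omega=1$ and fixing suitable values of the signs gives the following.

**Corollary 4.5.** *Let $n\ge200$ and let $r\ge n^3$ be even. For every prior on $C$ and either Bayes estimate, there are a population with all $r\theta_a\in\{1/2,3/2\}$ and a characteristic $f$ such that $X$ misses $\theta(f)$ by $\Delta(n,\rho)/125$ with probability greater than $1/25$.*

The failure does not require the population or the constraints to change with $n$.

**Corollary 4.6.** *Let $\rho=1/2$, with one class of each size $4,6,8,\dots$. Let $X_n$ be Bayes estimates for any sequence of priors, and let $0<\gamma_n=o(n^{-1/3})$. There are a single $\theta$, with all components positive, and a single characteristic $f$ such that*

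$$
\limsup_{n\to\infty}\ \Pr\nolimits_\theta\big(X_n\text{ misses }\theta(f)\text{ by }\gamma_n\big)\ge\frac1{150}.
$$

*Proof.* Let $\omega_k=2^{-k-1}$ for $k\ge1$. We have $\Delta(\nu,1/2)=(2/\nu)^{1/3}$ for $\nu\ge2$, so we can choose increasing $n_k$ with

$$
n_k\omega_k\ge200,\qquad \gamma_{n_k}\le\omega_k\Delta(n_k\omega_k,1/2)/125 .
$$

Choose distinct classes $B_k$ of size at least $(n_k\omega_k)^3$. Draw $\theta$ on these classes independently by (3), with masses $\omega_k$. Spread the remaining mass $1/2$ positively over all other labels.

Let $f^{(k)}$ be a uniform choice among the three characteristics for $B_k$. Let $f=\sum_k\kappa_kf^{(k)}$, where the $\kappa_k$ are new independent uniform signs. Apply Theorem 4.4 conditionally on $\theta$ outside $B_k$. It shows that $X_{n_k}$ misses $\theta(f^{(k)})$ by $\gamma_{n_k}$ with probability at least $1/75$.

Whenever this happens, at least one value of $\kappa_k$ makes it miss $\theta(f)$, because $\max(|u+v|,|u-v|)\ge|v|$. So at each $n_k$ the probability in the statement has average at least $1/150$ over $(\theta,f)$. The reverse Fatou lemma finishes the proof. □

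In particular, taking $\gamma_n=n^{-2/5}$, no sequence of priors makes $X_n(f)=\theta(f)+O_p(n^{-1/2})$ for all $\theta$ and $f$ in this model. The estimator of Proposition 2.1 has this property.

### 4.3 The Upper Bound

We return to one class, with $n\ge200$ and $r\ge n^3$. Write $\Delta=\Delta(n,\rho)$, and use $\lesssim$ for inequalities up to an absolute constant. Errors never exceed 2, so we may assume $\Delta<1$. Put

$$
\phi=\frac1{n\rho\Delta^2},\qquad k=\lceil3\log r\rceil .
$$

Then

$$
\phi\le1,\qquad \phi(1-\rho)/\rho\le\Delta,\qquad n/(\phi\rho)=n^2\Delta^2. \tag{9}
$$

We would like to select a random fraction $\phi$ of the labels and give extra weight to those reported exactly. Simply mixing priors over the selected set does not randomize it, since the likelihood reweights the mixture. Instead, the prior below finds $k$ rarely reported labels and uses their identities as a random seed.

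#### The Prior

Consider a $k$-element set $S\subset\{2,\dots,r\}$ with $t=\max S<r$, and put

$$
\rho_t=\rho+\frac{(1-\rho)t}{r-1},\qquad w=\frac{1-\phi}{\phi\rho_t}.
$$

A *tuning* assigns to each such $S$ a set $G\subset\{t+1,\dots,r\}$ and integers $K_a\in\{1,\dots,n\}$ for $a>t$. We choose the tuning later.

A *state* $\sigma$ assigns a type to each label. Label 1 is *free*. Labels $2,3,\dots$ are *null*, *seed*, or *free*, until there are $k$ seeds or the labels run out. Let $t$ be the last label so assigned and $S$ the set of seeds. Each label above $t$ takes one of two types, according to the tuning for $S$. With $L_a=6^{r-a}(n+1)$, the types carry the following numbers.

| Label | Type | Exponent $v_a$ | Cost | Hyperparameter $\xi_a$ |
|---|---|---|---|---|
| $a=1$ | free | $0$ | $0$ | $1$ |
| $2\le a\le t$ | null | $\infty$ | $0$ | |
| | seed | $2L_a$ | $L_a$ | |
| | free | $0$ | $4L_a$ | $0$ |
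| $a>t,\ a\in G$ | null | $\infty$ | $0$ | |
| | free | $0$ | $n+1$ | $w$ |
| $a>t,\ a\notin G$ | small | $1$ | $0$ | |
| | free | $0$ | $K_a+1/2$ | $-K_a$ |

Let $0<\varepsilon,\eta<1/r$. The prior picks a state with probability proportional to $\varepsilon^{\operatorname{cost}(\sigma)}$, where the cost is summed over labels. It sets $\theta_a=\varepsilon^{v_a}$ for labels that are not free, with $\varepsilon^\infty=0$. The free labels share the remaining mass in proportions $y_a$, with density proportional to $\prod y_a^{\xi_a-1}$ on the part of their simplex where all $y_a\ge\eta$.

This is a finite mixture of constrained Dirichlet distributions. Some hyperparameters are negative, but the constraints make every component proper. The posterior always exists, since the state with all labels free gives every sample positive probability.

#### The Posterior

Define

$$
J(\sigma)=\operatorname{cost}(\sigma)+\sum_{i=1}^n\min_{a\in z_i}v_a .
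$$

For fixed $\eta$, the unnormalized posterior weight of $\sigma$ is zero if $J(\sigma)=\infty$. Otherwise it is asymptotic to a positive constant times $\varepsilon^{J(\sigma)}$ as $\varepsilon\to0$. So the posterior concentrates on the states that minimize $J$.

Say that a response is *exposed at $a$* if its largest label is $a$ and it contains no smaller free label.

**Lemma 4.7.** *In a minimizing state, a label $a$ with $2\le a\le t$ is null, seed, or free according as the number of responses exposed at $a$ is zero, one, or at least two.*

*Proof.* Fix the types below $a$, and let $e$ responses be exposed at $a$. Any other label in such a response has exponent at least $12L_a$. Consider the cost of $a$ plus the contributions of these responses to $J$. For a null label it is zero if $e=0$ and at least $12L_a$ otherwise. For a seed it is $(1+2e)L_a$. For a free label it is $4L_a$. The stated type beats the other two by at least $L_a$.

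The only other terms of $J$ not yet fixed come from labels above $a$ and responses containing them. These are nonnegative. Making all labels above $a$ free brings their total to at most $\sum_{b>a}4L_b<L_a$. □

Thus $t$ and $S$ are found by scanning the labels in increasing order, and they do not depend on the tuning. The event that the scan ends at a given $t$ with a given $S$ depends only on the responses contained in $\{1,\dots,t\}$.

Let $\mathcal D$ be the event that the decoys differ from each other, from all true labels in the sample, and from 1. For every $\theta$,

$$
\Pr(\mathcal D^c)\le2n^2/(r-1)\le3/n. \tag{10}
$$

Let $c_a$ be the number of respondents with true label $a$. Let $e_a$ be the number of these whose response has $a$ as its largest label. Call a respondent *lost* if its true label satisfies $2\le a\le t$ and $e_a\le1$. For $a>t$, let $I_a$ indicate that some respondent with true label $a$ has no decoy above $t$.

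**Lemma 4.8.** *On $\mathcal D$, every minimizing state has the following properties.*

1. *A true label $a$ with $2\le a\le t$ is a seed exactly when $e_a=1$, and is free exactly when $e_a\ge2$.*
2. *A decoy is free only if it lies in $G$ and its respondent is lost or has a null true label in $G$.*
3. *A true label $a>t$ outside $G$ is free exactly when $c_a>K_a$.*
4. *A true label $a\in G$ is free if $I_a=1$. If $I_a=0$, it is free only if one of its decoys lies in $G$.*

*Proof.* A decoy occurs in only one response. By Lemma 4.7, a decoy $b\le t$ is never free, and it is null if it is smaller than its true label. So exactly $e_a$ responses are exposed at a true label $a$ with $2\le a\le t$. This proves 1.

A decoy above $t$ and outside $G$ is not free, since making it small saves at least $3/2$ and adds at most 1 to $J$. A label in $G$ is free only if some response containing it has no other label of exponent at most 1. Otherwise, making it null saves $n+1$ and adds at most $n$. This proves 2 and the second part of 4.

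For the first part of 4, a null label with $I_a=1$ would leave a response consisting entirely of null labels. For 3, none of the decoys of $a$ is free, by 2. The choice is therefore between adding $c_a$ and adding $K_a+1/2$ to $J$. □

On $\mathcal D$, then, no response contains two free labels. For a minimizing state, let $\alpha_a$ be $\xi_a$ plus the number of responses containing $a$ if $a$ is free, and zero otherwise. By the lemma, $\alpha_a>0$ for every free label. As $\varepsilon\to0$ and then $\eta\to0$, the conditional posterior of $y$ given the state converges in total variation to Dirichlet$(\alpha)$, and the total mass of the free labels tends to one.

For $Y\sim\operatorname{Dirichlet}(\alpha)$, put $\ell(\alpha)=E|Y(f)-\theta(f)|$, and define

$$
\Phi(\theta,f)=E_\theta\Big[1_{\mathcal D}\max_{\sigma\text{ minimizing}}\ell(\alpha)\Big].
$$

There are finitely many samples and states. By (10), for any tuning we can therefore choose $\eta$ and then $\varepsilon$ so that a posterior draw satisfies

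$$
E_\theta|X(f)-\theta(f)|\le\Phi(\theta,f)+7/n\qquad\text{for all }\theta,f. \tag{11}
$$

#### Choosing the Tuning

Draw the tuning at random, independently for different $S$. Put each $a>t$ in $G$ with probability $\phi$. Let $K_a$ be the minimum of $n$ and a geometric variable on $\{1,2,\dots\}$ with success probability $\rho_t$. All these choices are independent.

**Lemma 4.9.** *For every $\theta$ and every characteristic $f$, the average over tunings satisfies*

$$
E\Phi(\theta,f)\lesssim\Delta+\frac{k\log n}{n\rho^2}.
$$

*Proof.* Let $g=f-\theta(f)$. We have

$$
\ell(\alpha)\le\sqrt{2/n}+\frac{2|\alpha(g)|}n+\frac{4|\alpha(1)-n|}n. \tag{12}
$$

If the total $\alpha(1)$ is at least $n/2$, this follows from $\operatorname{var}Y(f)\le1/(\alpha(1)+1)$. Otherwise the last term exceeds 2. Since $c(1)=n$ and $E|c(g)|\le\sqrt n$, it suffices to compare $\alpha$ with $c$. We do so through

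$$
\alpha_a^*=\begin{cases}c_a,&a\le t,\\ (c_a+w)I_a,&a\in G,\\ (c_a-K_a)_+,&a>t,\ a\notin G.\end{cases}
$$

*Comparison of $\alpha^*$ with $c$.* Condition on the true labels, $t$, and $S$, but not on $\mathcal D$. Respondents with true label above $t$ play no part in the scan, so their responses remain independent with their original laws. Each has no decoy above $t$ with probability $\rho_t$. Hence the $\alpha_a^*$, $a>t$, are conditionally independent.

Put $q_a=(1-\rho_t)^{c_a}$. Then $\Pr(I_a=0)=q_a$ and $E\min(c_a,K_a)=(1-q_a)/\rho_t$. By the choice of $w$,

$$
E(\alpha^*_a-c_a)=\phi(1-q_a)w-\phi q_ac_a-(1-\phi)\frac{1-q_a}{\rho_t}=-\phi q_ac_a .
$$

Using $1-q_a\le c_a\rho_t$, $c_aq_a\le1/\rho_t$, and $\min(c_a,K_a)^2\le c_aK_a$, we also get

$$
E(\alpha_a^*-c_a)^2\le\phi(1-q_a)w^2+q_ac_a^2+c_aEK_a\le\frac{3c_a}{\phi\rho}.
$$

Since $q_ac_a\le(1-\rho)c_a$, (9) gives, for any fixed $\psi$ with $|\psi|\le2$,

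$$
E|\alpha^*(\psi)-c(\psi)|\le2n\phi(1-\rho)+2\sqrt{3n/(\phi\rho)}\lesssim n\Delta. \tag{13}
$$

*Comparison of $\alpha$ with $\alpha^*$.* Let $\Lambda$ be the number of lost respondents. Let $M$ be the number of respondents who have a decoy in $G$ and either are lost or have their true label in $G$. By Lemma 4.8, on $\mathcal D$ every minimizing state satisfies

$$
\|\alpha-\alpha^*\|_1\le1+\Lambda+(1+w)M+\sum_{a\in G}c_a(1-I_a).
$$

Given the true labels and responses, $M$ has mean at most $\phi\Lambda$ plus $\phi^2$ times the number of pairs. Also $\phi(1+w)\le1/\rho$, and the last sum has mean at most $n\phi(1-\rho)$. So (9) gives

$$
E\big[1_{\mathcal D}\max_\sigma\|\alpha-\alpha^*\|_1\big]\le1+2n\Delta+\frac2\rho E[1_{\mathcal D}\Lambda]. \tag{14}
$$

*The lost respondents.* Condition only on the true labels. The $e_a$ are independent binomials with success probabilities at least $\rho$. Let $t'$ be the $k$th label $a\ge2$ with $e_a=1$, or $r$ if there is none. On $\mathcal D$ we have $t\le t'$. The event $a\le t'$ is independent of $e_a$, so

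$$
E[1_{\mathcal D}\Lambda]\le\sum_{a\ge2}\Pr(a\le t')\,c_a\Pr(e_a\le1),\qquad
\sum_{a\ge2}\Pr(a\le t')\Pr(e_a=1)\le k .
$$

The binomial formula gives $c_a\Pr(e_a=0)\le\Pr(e_a=1)/\rho$. It also gives $\Pr(e_a=1)\le n^{-2}$ whenever $c_a>1+3\rho^{-1}\log n$. Therefore

$$
E[1_{\mathcal D}\Lambda]\le\frac k\rho+k\Big(1+\frac{3\log n}\rho\Big)+\frac1n\lesssim\frac{k\log n}\rho .
$$

Combine this with (12), (14), and (13) for $\psi=g$ and $\psi=1$. □

It remains to find one tuning that works for all populations. The argument is the standard probabilistic construction of a randomness extractor for a limited family of sources (see Trevisan and Vadhan 2000).

**Theorem 4.10.** *For $n\ge200$, $r\ge n^3$, and $0<\rho<1$, there is a proper prior on $C$ for which both Bayes estimates satisfy*

$$
\sup_{\theta,f}E_\theta|X(f)-\theta(f)|\lesssim\Delta(n,\rho)+\frac{(\log r)^2}{n\rho^2}.
$$

*The supremum is over the whole simplex and all characteristics.*

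*Proof.* Fix $\theta$ and $f$. For a $k$-element set $S$, let $p_S$ be the probability that $\mathcal D$ occurs and the scan produces $S$. On this event, each element of $S$ is the largest label of exactly one response.

The counts of largest labels are multinomial. They are thus distributed as independent Poisson variables, with means summing to $n$, conditioned on having sum $n$. The conditioning event has probability at least $1/(e\sqrt n)$, and a Poisson variable equals one with probability at most $1/e$. Hence

$$
p_S\le e^{1-k}\sqrt n,\qquad \sum_Sp_S\le1 .
$$

Split $\Phi(\theta,f)$ according to the outcome of the scan. Outcomes with fewer than $k$ seeds contribute an amount that does not depend on the tuning. Outcome $S$ contributes an amount in $[0,2p_S]$ that depends only on the tuning for $S$. These contributions are independent, so Hoeffding's inequality gives

$$
\Pr\big(\Phi>E\Phi+1/n\big)\le\exp\Big(-\frac{e^{k-1}}{2n^{5/2}}\Big)\le e^{-r^2}.
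$$

Consider all $\theta$ whose components are multiples of $1/(rn^2)$, and all $f$ with values $\pm1$. There are at most $2^r(rn^2+1)^r\le r^{2r}<e^{r^2}$ such combinations. So some tuning has $\Phi\le E\Phi+1/n$ for all of them.

Since $\Phi$ is convex in $f$, its maximum over characteristics occurs at one with values $\pm1$. Every $\theta$ is within $\ell_1$ distance $n^{-2}$ of the grid, and

$$
|\Phi(\theta,f)-\Phi(\theta',f)|\le(n+1)\|\theta-\theta'\|_1 .
$$

Lemma 4.9 and (11) now give the assertion for posterior draws. Jensen's inequality gives it for the posterior mean. □

**Corollary 4.11.** *Let $n\ge200$, let $r\ge n^3$ be even, and suppose $n\rho^2\ge(\log r)^4$. For either Bayes estimate,*

$$
\inf_{\text{priors}}\ \sup_{\theta,f}E_\theta|X(f)-\theta(f)|
$$

*lies between two positive absolute constants times $\Delta(n,\rho)$. Here an undefined estimate is assigned error 2.*

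*Proof.* The lower bound is Corollary 4.5. The extra term in Theorem 4.10 is at most $(n\rho^2)^{-1/2}\le1$. This is at most $\sqrt2\,(n\rho)^{-1/2}$ if $\rho\ge1/2$, and at most $\{2(1-\rho)/(n\rho^2)\}^{1/3}$ otherwise. □

**Remark 4.12.** These results do not conflict with complete class theorems. Those theorems let the prior depend on the loss, and hence on $f$. Here one posterior must serve every characteristic.

**Remark 4.13.** The condition $r\ge n^3$ makes coincidences among labels rare, and we have not determined how far it can be relaxed. Theorem 4.10 is an existence result, whose purpose is to show that the lower bound is sharp. We do not claim that $n^{-1/3}$ is attainable in the countable model of Corollary 4.6.

## 5 Example

Take $r=2n^3$ and fix $0<\beta<1/2$. The table gives orders of worst-case mean absolute error as $n\to\infty$. The middle column is the upper bound of Proposition 2.1. The last column is exact in order, by Corollary 4.11 and, for the last row, Corollary 4.5.

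| Probability $\rho$ of an exact response | Polya posterior, pairs discarded | Best prior, all data used |
|---|---|---|
| $1-n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $1-n^{-\beta}$ | $n^{-1/2}$ | $n^{-(1+\beta)/3}$ |
| $1/2$ | $n^{-1/2}$ | $n^{-1/3}$ |
| $n^{-\beta}$ | $n^{-(1-\beta)/2}$ | $n^{-(1-2\beta)/3}$ |
| $n^{-1/2}$ | $n^{-1/4}$ | $1$ |

For this $r$, some prior has the root-$n$ rate uniformly if and only if the expected number of pairs is $O(\sqrt n)$.

In the last row there are about $\sqrt n$ exact responses, and their Polya posterior is uniformly consistent. When the remaining responses are added, with their correct likelihood, no prior gives a uniformly consistent posterior.
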